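\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dH}[1]{d_{\mathcal{H}_1^{#1}}}
\newcommand{\nH}[2]{\|#1\|_{\mathcal{H}^{#2}}}

\title{Integral Probability Metrics on self-intersecting submanifolds:\\
sharp interpolation inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare H\"older Integral Probability Metrics (IPMs) between two probability measures that are, locally, finite sums of $\beta$-smooth densities on $\alpha$-smooth sheets, with $\alpha\ge\beta+1$. The densities may vanish and the sheets may cross or touch. Suppose that at most $m$ sheets of each measure are nearly tangent at any point. For $0<\gamma<\eta$, we prove that $\dH{\gamma}\le C\,\dH{\eta}^{\,\delta}$ with
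\[
\delta=\min\Big\{\frac{\beta+\gamma}{\beta+\eta},\ \frac{\alpha\gamma}{\eta+(\alpha-1)\min(\eta,2m-1)}\Big\},
\]
and that this exponent is optimal, whenever $m\le2$, or $\eta\le\max(\alpha,2m-1)$, or $\gamma\ge2m-1$. The case $m=1$ removes the logarithmic factor and the lower bound on the densities from St\'ephanovitch's inequality for embedded submanifolds, and extends it to submanifolds that cross themselves at an angle. For the remaining parameters we prove the inequality with $4^{m-1}$ in place of $2m-1$, and we show that the displayed exponent can fail there.
\end{abstract}

\noindent\textbf{Keywords:} integral probability metrics, interpolation inequality, immersed manifolds, moment comparison, distribution estimation.

\section{Introduction}

Adversarial methods fit a probability measure by comparing its integrals with those of the data over a class of test functions. The resulting distances are called Integral Probability Metrics \citep{muller}. When the class is the unit ball of the H\"older space $\cH^s(\R^p)$, one obtains
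\[
\dH{s}(\mu,\mu^\star):=\sup_{\nH{h}{s}\le1}\int h\,d(\mu-\mu^\star).
\]
On a bounded set, $\dH{1}$ is equivalent to the Wasserstein distance $W_1$. Larger values of $s$ give weaker distances, which are easier to estimate from a sample. An interpolation inequality turns a bound in a weak distance $\dH{\eta}$ into a bound in a stronger one $\dH{\gamma}$. For arbitrary probability measures one has $\dH{\gamma}\le C\dH{\eta}^{\gamma/\eta}$. For compactly supported $\beta$-smooth densities on $\R^p$, the exponent improves to $\frac{\beta+\gamma}{\beta+\eta}$, which we call the \emph{classical exponent}.

Measures carried by submanifolds have no density in $\R^p$, yet their intrinsic smoothness gives the same gain. \citet{sal} discovered this for embeddings of the torus and $\eta=\beta+1$. \citet[Theorem 9]{steph24} then proved that
\begin{equation}\label{eq:old}
\dH{\gamma}(\mu,\mu^\star)\le C\log\big(1+\dH{\eta}(\mu,\mu^\star)^{-1}\big)^{C_2}\,\dH{\eta}(\mu,\mu^\star)^{\frac{\beta+\gamma}{\beta+\eta}},\qquad 1\le\gamma\le\eta,
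\end{equation}
under three assumptions. The supports are closed $(\beta+1)$-smooth submanifolds, with $\beta\ge1$. Their reach is bounded below. The densities are $\beta$-smooth and bounded below. To our knowledge \eqref{eq:old} is the strongest inequality of this type in the literature. It is the version used by \citet{steph25}, whose generative estimator glues its charts into an embedded submanifold in order to satisfy these assumptions. The proof of \eqref{eq:old} builds a diffeomorphism between the two supports and uses the regularity of optimal transport. Neither tool is available when a support meets itself or when a density vanishes.

We show that the logarithm and the lower bound on the densities are unnecessary, and we determine what happens without the reach condition. The relevant quantity is the number $m$ of sheets of one measure that can be nearly tangent at a point. Crossings at a positive angle cost nothing. Tangencies change the exponent, and the classical exponent holds for every $\eta>\gamma$ if and only if $\gamma\ge2m-1$. For $m\le2$ we find the optimal exponent for all values of the smoothness parameters. For instance, with $(\beta+1)$-smooth sheets and $m=2$, the optimal bound on the Wasserstein distance is
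\begin{equation}\label{eq:W1}
W_1(\mu,\mu^\star)\le C\,\dH{\eta}(\mu,\mu^\star)^{\frac{\beta+1}{\eta+\beta\min(\eta,3)}},\qquad \eta>1.
\end{equation}

The proof slices $\mu-\mu^\star$ into finitely supported measures and controls these through their moments. It draws on several existing ideas. The number $2m-1$ and the grouping of atoms into nested clusters come from the theory of finite mixtures \citep{hk,wy}, where the $W_1$ distance between two $m$-atomic measures is bounded by the difference of their first $2m-1$ moments to the power $\frac1{2m-1}$. Splitting a test function by mollification is the usual route to such inequalities in full dimension \citep{bc,bkz}. Optimizing a scale pointwise against a maximal function goes back to \citet{hedberg}. Tangent planes were used to separate the branches of an immersed manifold by \citet{tinarrage}. The new step is an estimate that recovers an individual slice from smooth averages of the slices, uniformly in the way the sheets collide (Proposition~\ref{prop:key}).

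Section~\ref{sec:setting} defines the model and states the results. Section~\ref{sec:walk} presents the steps of the proof of the inequality. Section~\ref{sec:stat} applies it to distribution estimation, and Section~\ref{sec:examples} constructs the examples that prove optimality. The appendices contain the proofs of the statements of Section~\ref{sec:walk}.

\section{Preliminaries and main results}\label{sec:setting}

\subsection{Setting}

For $s>0$, let $\nH{f}{s}$ be the maximum of the sup norms of the derivatives $\partial^kf$ with $|k|<s$ and of the H\"older constants, of exponent $s-\lceil s\rceil+1$, of the derivatives of order $\lceil s\rceil-1$. For integer $s$, the derivatives of order $s-1$ are thus Lipschitz. Requiring bounded continuous derivatives of order $s$ instead gives an equivalent IPM, by mollification.

We fix integers $1\le d<p$ and $m\ge1$, and real numbers $\beta>0$, $\alpha\ge\beta+1$ and $K>1$. As in \citet{ty}, the supports and the densities have separate regularities. The distance between two linear subspaces is the operator norm of the difference of the orthogonal projections onto them.

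\begin{definition}\label{def:sheet}
A \emph{sheet} is a pair $(S,\nu)$ of the following form. In some orthonormal affine coordinates on $\R^p=\R^d\times\R^{p-d}$, the set $S$ is the graph of a map $G:\R^d\to\R^{p-d}$ and
\[
\int h\,d\nu=\int_{\R^d}h(x,G(x))f(x)\,dx,\qquad \nH{G}{\alpha}\le K,\quad \nH{f}{\beta}\le K,\quad f\ge0 .
\]
\end{definition}

Since $\alpha\ge\beta+1$, it is equivalent, up to a change of $K$, to impose the bound on the density of $\nu$ with respect to the volume measure of $S$.

\begin{definition}\label{def:class}
The class $\cF_m=\cF_m(\alpha,\beta,K)$ consists of the probability measures $\mu$ supported in $B^p(0,K)$ with the following property. For every open ball $U$ of radius $K^{-1}$, there is a family of at most $K$ sheets $(S_i,\nu_i)$ such that:
\begin{itemize}
\item[i)] $\mu=\sum_i\nu_i$ on $U$;
\item[ii)] for any $m+1$ distinct indices $i$ and any points $z_i\in S_i\cap U$, two of the tangent planes $\mathcal T_{z_i}(S_i)$ are at distance at least $K^{-1}$.
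\end{itemize}
\end{definition}

Condition ii) is void when there are at most $m$ sheets. The sheets may then touch to any order, or coincide on an arbitrary closed set.

The measures covered by \eqref{eq:old} belong to $\cF_1(\beta+1,\beta,K)$, for a $K$ determined by the constants in its assumptions. Indeed, in a ball of fixed radius the support is a single graph over a disc of a tangent plane \citep[Definition 1 and Appendix A.1]{steph24}, and a cutoff extends this graph and its density to a sheet.

More generally, let $\iota$ be an $\alpha$-smooth immersion into $\R^p$ of a closed, possibly disconnected, $d$-dimensional manifold $\cM$. Let $\mu$ be the image under $\iota$ of a $\beta$-smooth probability density. If the map $a\mapsto(\iota(a),d\iota(\mathcal T_a\cM))$ is at most $m$-to-one, then $\mu\in\cF_m$ for some $K$, by compactness.

\subsection{Main results}

The letters $C$ and $c$ denote positive constants that depend only on $p,d,\alpha,\beta,K,m,\gamma,\eta$. For $0<\gamma<\eta$ and $D\ge1$, set
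\begin{equation}\label{eq:delta}
\delta_D:=\min\Big\{\frac{\beta+\gamma}{\beta+\eta},\ \frac{\alpha\gamma}{\eta+(\alpha-1)\min(\eta,D)}\Big\},
\qquad\text{and let}\qquad N:=2m-1 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\mu,\mu^\star\in\cF_m$ and $0<\gamma<\eta$. If
\begin{equation}\label{eq:range}
m\le2,\qquad\text{or}\qquad\eta\le\max(\alpha,2m-1),\qquad\text{or}\qquad\gamma\ge2m-1,
\end{equation}
then
\begin{equation}\label{eq:main}
\dH{\gamma}(\mu,\mu^\star)\le C\,\dH{\eta}(\mu,\mu^\star)^{\delta_{2m-1}} .
\end{equation}
Without assumption \eqref{eq:range}, the inequality holds with the exponent $\delta_{4^{m-1}}$.
\end{theorem}

The bound \eqref{eq:main} is attained up to the constant.

\begin{theorem}\label{thm:sharp}
Let $K$ be large enough in terms of $p,d,\alpha,\beta,m$. For all $0<\gamma<\eta$, there are measures $\mu_\ell\neq\mu_\ell^\star$ in $\cF_m$ such that $\dH{\eta}(\mu_\ell,\mu_\ell^\star)\to0$ as $\ell\to0$, and
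\[
\dH{\gamma}(\mu_\ell,\mu^\star_\ell)\ge c\,\dH{\eta}(\mu_\ell,\mu^\star_\ell)^{\delta_{2m-1}} .
\]
\end{theorem}

To compare these results with \eqref{eq:old}, note that
\begin{equation}\label{eq:large}
\frac{\alpha\gamma}{\eta+(\alpha-1)N}\ge\frac{\gamma+(\alpha-1)N}{\eta+(\alpha-1)N}\ge\frac{\beta+\gamma}{\beta+\eta}\qquad\text{if }\gamma\ge N .
\end{equation}
In that case $\delta_N$ is the classical exponent.

\begin{corollary}\label{cor:classical}
Let $\alpha=\beta+1$, and consider the inequality
\[
\dH{\gamma}(\mu,\mu^\star)\le C\,\dH{\eta}(\mu,\mu^\star)^{\frac{\beta+\gamma}{\beta+\eta}}\qquad\text{for all }\mu,\mu^\star\in\cF_m .
\]
\begin{itemize}
\item[i)] It holds for all $2m-1\le\gamma<\eta$. In particular, \eqref{eq:old} is true without the logarithm on the whole class $\cF_1$, for every $\beta>0$.
\item[ii)] It holds for every $m$ and every $\gamma>1$, provided that $\eta>\gamma$ and $\eta\ge4^{m-1}\frac{\beta+\gamma}{\gamma-1}$.
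\item[iii)] For large $K$ it fails, even with a logarithmic factor, if $\gamma<\eta\le2m-1$, or if $m\ge2$ and $\gamma=1<\eta$.
\end{itemize}
\end{corollary}

\begin{proof}
Point i) follows from Theorem~\ref{thm:main} and \eqref{eq:large}. Point ii) follows from Theorem~\ref{thm:main} and the identity
\[
(\beta+1)\gamma(\beta+\eta)-(\beta+\gamma)(\eta+\beta D)=\beta\big(\eta(\gamma-1)+(\beta+1)\gamma-D(\beta+\gamma)\big)
\]
with $D=4^{m-1}$. In both cases of iii) we have $\delta_N<\frac{\beta+\gamma}{\beta+\eta}$, and Theorem~\ref{thm:sharp} applies.
\end{proof}

For $m=1$, $\alpha=\beta+1$ and $\gamma<1$, the exponent $\delta_1$ is also the one obtained by \citet{steph24}, so Theorem~\ref{thm:main} removes the logarithm there too. Inequality \eqref{eq:W1} is the case $m=2$, $\alpha=\beta+1$, $\gamma=1$.

Outside the range \eqref{eq:range}, we do not determine the optimal exponent in general. For large $K$ it lies between $\delta_{4^{m-1}}$ and $\delta_{2m-1}$. The next result shows that \eqref{eq:range} cannot be dropped, and that $m\le2$ are the only multiplicities for which \eqref{eq:main} holds for all the smoothness parameters.

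\begin{proposition}\label{prop:fail}
Let $m\ge3$, $\alpha>3\beta+1$ and $\gamma\le\beta/(\alpha-1)$. If $K$ and $\eta$ are large enough, then \eqref{eq:main} does not hold on $\cF_m$.
\end{proposition}

\subsection{Mollification and additional notations}

For a signed measure $\sigma$ we write $\|\sigma\|_{-s}:=\sup\{\int h\,d\sigma:\nH{h}{s}\le1\}$. Balls are open. We write $|\cdot|$ for Euclidean and operator norms, for the length of a multi-index and for the cardinality of a finite set.

Given $s>0$, fix a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,\lceil s\rceil$ vanish. Let $h_\ell$ be the convolution of $h$ with this kernel at scale $\ell\in(0,1]$. If $\nH{h}{s}\le1$, Taylor's formula gives the standard estimates
\begin{equation}\label{eq:moll}
\nH{h_\ell}{s'}\le C_{s'}\,\ell^{s-s'}\quad(s'\ge s),\qquad\|\partial^k(h-h_\ell)\|_\infty\le C\ell^{s-|k|}\quad(|k|<s).
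\end{equation}
All the polynomials below have bounded degree. We use repeatedly that all norms on a space of such polynomials are equivalent.

\section{Walk-through of the proof of Theorem \ref{thm:main}}\label{sec:walk}

\subsection{The inequality without smoothness}

Let $\sigma$ be a signed measure of total variation at most $C$, and let $\nH{h}{\gamma}\le1$. By \eqref{eq:moll},
\begin{equation}\label{eq:split}
\int h\,d\sigma\le C\ell^{\gamma-\eta}\|\sigma\|_{-\eta}+\int(h-h_\ell)\,d\sigma .
\end{equation}
The last integral is at most $C\ell^\gamma$. Taking $\ell=\min(1,\|\sigma\|_{-\eta}^{1/\eta})$ gives
\begin{equation}\label{eq:rough}
\|\sigma\|_{-\gamma}\le C\|\sigma\|_{-\eta}^{\gamma/\eta}.
\end{equation}
Since $\delta_D=\gamma/\eta$ when $\eta\le D$, this settles that case. For larger $\eta$ we need a better estimate of the last integral in \eqref{eq:split}. Unlike in full dimension, regularity alone does not provide one: two parallel sheets at distance $\ell$ can contribute $\ell^\gamma$. We must use the smallness of $\|\sigma\|_{-\eta}$ a second time.

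\subsection{The steps of the proof}

\subsubsection{Reduction to graphs over a common plane}

\begin{definition}\label{def:stack}
An \emph{$L$-stack} is a signed measure $\sigma$ on $\R^d\times\R^{p-d}$ of the form
\[
\int h\,d\sigma=\sum_{i=1}^q\int_{\R^d}h(x,g_i(x))\,w_i(x)\,dx,\qquad q\le L,\quad\nH{g_i}{\alpha}\le L,\quad\nH{w_i}{\beta}\le L,
\]
with the following two properties. Each $w_i$ is either nonnegative or nonpositive, and vanishes outside a common ball $\Omega\subset\R^d$ of radius at most $1$. Moreover,
\begin{equation}\label{eq:count}
\big|\{j:\ |\nabla g_j(x)-\nabla g_i(x)|<L^{-1}\}\big|\le2m\qquad\text{for all }x\in\Omega\text{ and all }i .
\end{equation}
\end{definition}

\begin{proposition}\label{prop:stack}
There are a constant $L$ and a finite smooth partition of unity on $B^p(0,K)$, depending only on $p,d,\alpha,\beta,K$, with the following property. For all $\mu,\mu^\star\in\cF_m$ and each function $\chi$ of the partition, $\chi\cdot(\mu-\mu^\star)$ is an $L$-stack in suitable orthonormal affine coordinates.
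\end{proposition}

This is proved in Appendix~\ref{app:stack}. Since $\|\chi\cdot(\mu-\mu^\star)\|_{-\eta}\le C\dH{\eta}(\mu,\mu^\star)$, it suffices to prove the interpolation inequality for stacks. For the rest of the section we fix an $L$-stack $\sigma$. Its \emph{slice} above $x\in\Omega$ is the measure
\[
\sigma_x:=\sum_{i=1}^qw_i(x)\,\delta_{g_i(x)}\qquad\text{on }\R^{p-d}.
\]
We measure the size of this slice at resolution $r>0$ by
\[
A_x(r):=\sup\Big\{\int\varphi\,d\sigma_x:\ \varphi\in C^\infty(\R^{p-d}),\ \|\partial^k\varphi\|_\infty\le r^{-|k|}\text{ for }|k|\le q\Big\}.
\]
The function $A_x$ is nonincreasing and bounded by $C$. It controls the last term of \eqref{eq:split}, slice by slice.

\begin{lemma}\label{lem:tree}
Let $\ell\in(0,1]$, and let $f:\R^{p-d}\to\R$ satisfy $\nH{f}{\gamma}\le1$ and $\|\partial^kf\|_\infty\le\ell^{\gamma-|k|}$ for $|k|<\gamma$. Then for all $x\in\Omega$,
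\[
\Big|\int f\,d\sigma_x\Big|\le C\sup_{0<r\le\ell}r^\gamma A_x(r).
\]
\end{lemma}

The proof is in Appendix~\ref{app:tree}. The right-hand side is a supremum over the scales, where a wavelet expansion would give a sum. This is possible because a slice has at most $q$ atoms, and hence a bounded number of relevant scales.

\subsubsection{A maximal function for the weak distance}

The relevant scales depend on $x$. We therefore localize $\|\sigma\|_{-\eta}$ at all scales at once, by setting
\[
E(x):=\sup_{0<\ell\le1}\ \ell^{-d}\,\sup\Big\{\int h\,d\sigma:\ \nH{h}{\eta}\le1,\ h\text{ has compact support in }B^d(x,\ell)\times\R^{p-d}\Big\}.
\]

\begin{lemma}\label{lem:max}
For every $\delta\in(0,1)$, we have $\int_\Omega E(x)^\delta dx\le C_\delta\|\sigma\|_{-\eta}^\delta$.
\end{lemma}

The proof is in Appendix~\ref{app:max}. Lemmas~\ref{lem:tree} and~\ref{lem:max} are the reason why no logarithm appears, even when the regularities are integers or when the two terms in \eqref{eq:delta} are equal.

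\subsubsection{Recovering a slice from smooth averages}

The central estimate bounds $A_x$ in terms of $E(x)$.

\begin{proposition}\label{prop:key}
Let $x\in\Omega$ and $0<r\le\ell\le1$. Then
\begin{equation}\label{eq:key1}
A_x(r)\le C\Big(\ell^\beta+\frac{\ell^\alpha}{r}+\Big(\frac\ell r\Big)^{D}\ell^{-\eta}E(x)\Big)
\end{equation}
holds with $D=4^{m-1}$. If $\eta\le\alpha$ or $m\le2$, it holds with $D=N$. In all cases we also have
\begin{equation}\label{eq:key2}
A_x(r)\le C\Big(\frac\ell r\Big)^{N}\big(\ell^\beta+\ell^{-\eta}E(x)\big).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:key}, and its idea is as follows. On $B^d(x,\ell)$, the weights and the sheets are polynomials up to errors $\ell^\beta$ and $\ell^\alpha$. This accounts for the first two terms of \eqref{eq:key1}. We group the sheets into clusters of width about $r$. The moments of a cluster are then almost polynomial functions of the base point, so their values are controlled by their smooth averages. To isolate one cluster, we multiply the test function by factors that vanish on the other sheets. By \eqref{eq:count}, at most $2m$ sheets are involved, and the test function has $2m-1$ factors, each costing $\ell/r$. When $\eta>\alpha$ the sheets are too rough to appear in a test function. The factors then vanish only on their Taylor approximations, and the resulting error is the source of the restriction \eqref{eq:range}.

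To conclude, we choose $\ell$ in Proposition~\ref{prop:key} as a function of $x$ and $r$. This gives $r^\gamma A_x(r)\le C(\|\sigma\|_{-\eta}+E(x))^\delta$ with the required exponent $\delta$, and Lemma~\ref{lem:max} allows us to integrate in $x$. The computation is carried out in Appendix~\ref{app:main}.

\section{An application: estimation on a self-intersecting support}\label{sec:stat}

\subsection{The estimator}

Let $X_1,\dots,X_n$, $n\ge2$, be independent with law $\mu^\star\in\cF_m$, and let $\mu_n^\star$ be their empirical measure. We run the minimum distance estimator of \citet{steph24} on the larger class $\cF_m$. That is, we take $\hat\mu\in\cF_m$ such that
\[
\dH{d/2}(\hat\mu,\mu_n^\star)\le\inf_{\mu\in\cF_m}\dH{d/2}(\mu,\mu_n^\star)+\frac1n .
\]
A measurable choice can be made in a countable dense subset of $\cF_m$.

\begin{corollary}\label{cor:stat}
Simultaneously for all $\gamma\ge2m-1$,
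\[
\sup_{\mu^\star\in\cF_m}\mathbb E\,\dH{\gamma}(\hat\mu,\mu^\star)\le C\Big(\frac{\log^2n}{n}\Big)^{\min\{\frac{\beta+\gamma}{2\beta+d},\,\frac12\}} .
\]
\end{corollary}

\begin{proof}
Let $(\psi_{jk})$ be a compactly supported wavelet basis of $L^2(\R^p)$ of regularity larger than $d/2$, with the scaling functions included in level $j=0$. If $\nH{h}{d/2}\le1$, the wavelet series of $h$ converges uniformly and $|\langle h,\psi_{jk}\rangle|\le C2^{-j(d+p)/2}$. The support of $\mu^\star$ lies in $B^p(0,K)$ and in a bounded number of Lipschitz graphs, so it meets the supports of at most $C2^{jd}$ wavelets of level $j$. We have $\sum_k\psi_{jk}^2\le C2^{jp}$ and $\sum_k|\psi_{jk}|\le C2^{jp/2}$. With the Cauchy--Schwarz inequality, these bounds give
\[
\sum_k\mathbb E\Big|\int\psi_{jk}\,d(\mu_n^\star-\mu^\star)\Big|\le C2^{jp/2}\min(2^{jd/2}n^{-1/2},1).
\]
Hence $\mathbb E\,\dH{d/2}(\mu_n^\star,\mu^\star)\le C\sum_{j\ge0}\min(n^{-1/2},2^{-jd/2})\le Cn^{-1/2}\log n$. Since $\dH{d/2}(\hat\mu,\mu^\star)\le2\dH{d/2}(\mu^\star_n,\mu^\star)+1/n$, the case $\gamma\ge d/2$ follows. For $\gamma<d/2$, apply Theorem~\ref{thm:main} with $\eta=d/2$, then \eqref{eq:large} and Jensen's inequality.
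\end{proof}

\subsection{Discussion}

The rate $\max(n^{-\frac{\beta+\gamma}{2\beta+d}},n^{-1/2})$ cannot be improved, even for densities on a known closed submanifold \citep{ty}. For large $K$, the estimator is therefore minimax up to a logarithm. For $m=1$, this extends Theorem 13 of \citet{steph24} to vanishing densities and crossing supports, for all $\gamma\ge1$. The logarithm that remains comes from the empirical process at the critical smoothness $d/2$. For smaller $\gamma$, the same argument gives the rate $(n^{-1/2}\log n)^{\delta}$, where $\delta$ is the exponent of Theorem~\ref{thm:main} for $\gamma<\eta=d/2$. We do not claim that this last rate is minimax.

\section{Examples showing the optimality of the exponent}\label{sec:examples}

\subsection{Preamble}

The examples combine oscillating submanifolds, as in \citet[Section 5]{steph24}, with atomic measures that have matching moments, as in \citet{wy}.

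Fix a smooth closed hypersurface $\cM_0$ of $\R^{d+1}\subset\R^p$ that contains the disc $B^d(0,3)\times\{0\}$. Let $g,w:\R^d\to\R$ be such that $g=0$ and $w$ equals a constant $w^0$ outside $B^d(0,2)$. The \emph{copy with height $g$ and weight $w$} is the measure obtained from $w^0\,\mathrm{vol}_{\cM_0}$ by replacing its part on the disc with the image of $w(x)\,dx$ under $x\mapsto(x,g(x))$.

Each example depends on a small parameter $\ell$. We will always have $\nH{g}{\alpha}\le C$, $\nH{w}{\beta}\le C$, $w\ge c$, and $\|g\|_\infty\to0$ as $\ell\to0$, with constants that do not depend on $K,\gamma,\eta$. For large $K$, a copy is then a single sheet in every ball of radius $K^{-1}$ that it meets. A normalized sum of at most $m$ copies thus belongs to $\cF_m$. The two sums that we compare will have the same mass, which is bounded above and below. We omit the normalization and call their difference $\sigma$.

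Let $\zeta:\R^d\to[0,1]$ be a nonzero smooth radial function supported in $B^d(0,1)$. Set
\[
z(x,\theta):=\zeta(x)\sin(\pi\theta),\qquad z_\ell(x):=z(x,x_1/\ell).
\]
The function $z_\ell$ is odd in $x_1$, and $\nH{z_\ell}{s}\le C_s\ell^{-s}$. For every odd integer $k\ge1$ and small $\ell$,
\begin{equation}\label{eq:positive}
\int z_\ell(x)^k\sin(\pi x_1/\ell)\,dx\ge c_k .
\end{equation}

\begin{lemma}\label{lem:osc}
Let $F:\R^d\times\R\to\R$ be continuous, with $F(x,\theta+1)=-F(x,\theta)$. Suppose that each $F(\cdot,\theta)$ is supported in $B^d(0,1)$ and satisfies $\nH{F(\cdot,\theta)}{s}\le1$. Then $|\int F(x,x_1/\ell)\,dx|\le C_s\ell^s$ for $\ell\le1$.
\end{lemma}

\begin{proof}
Let $\mathbf e$ be the first basis vector. For every integer $j$, a translation shows that the integral equals $(-1)^j\int F(x+j\ell\mathbf e,x_1/\ell)\,dx$. Average over $0\le j\le\lceil s\rceil$ with binomial weights. The integrand becomes a multiple of a finite difference of order $\lceil s\rceil$ and step $\ell$ in the first argument of $F$. It is therefore $O(\ell^s)$, and it has bounded support.
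\end{proof}

Recall the Hermite--Genocchi formula for divided differences at distinct nodes,
\begin{equation}\label{eq:HG}
\varphi[t_0,\dots,t_k]:=\sum_{i=0}^k\frac{\varphi(t_i)}{\prod_{j\ne i}(t_i-t_j)}=\int_{\Delta_k}\varphi^{(k)}\Big(\sum_i\lambda_it_i\Big)d\lambda ,
\end{equation}
where $\Delta_k$ is the standard simplex, with total mass $1/k!$. For odd $k$ and $0\le i\le k$, put
\[
y_i:=i-k/2,\qquad c_i:=\prod_{j\ne i}(y_i-y_j)^{-1}.
\]
The signs of the $c_i$ alternate, $y_{k-i}=-y_i$ and $c_{k-i}=-c_i$. The sum $\sum_ic_iy_i^j$ is zero for $0\le j<k$ and equals $1$ for $j=k$.

Finally, set $a:=\ell^\alpha$. Let $\psi$ be smooth and compactly supported, with $\psi(y)=y^k$ on $[-k,k]$. The potential
\begin{equation}\label{eq:potential}
h^\star(x,y):=a^\gamma\,\psi(y/a)\sin(\pi x_1/\ell)
\end{equation}
satisfies $\nH{h^\star}{\gamma}\le C$, because $a\le\ell\le1$.

\subsection{Proof of Theorem \ref{thm:sharp}}

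We give one example for each of the two terms of $\delta_N$.

\subsubsection{An oscillating density}

Compare the copies with height $0$ and weights $1+\ell^\beta z_\ell$ and $1$. Lemma~\ref{lem:osc}, applied to $h(x,0)z(x,\theta)$, gives $\|\sigma\|_{-\eta}\le C\ell^{\beta+\eta}$. Testing against $\ell^\gamma\sin(\pi x_1/\ell)$ and using \eqref{eq:positive} gives $\|\sigma\|_{-\gamma}\ge c\,\ell^{\beta+\gamma}$. Thus $\|\sigma\|_{-\gamma}\ge c\|\sigma\|_{-\eta}^{(\beta+\gamma)/(\beta+\eta)}$.

\subsubsection{Interlaced oscillating sheets}

Take $k=N$, and consider the $2m$ copies with heights $ay_iz_\ell$ and constant weights $|c_i|$. Give the $m$ copies with $c_i>0$ to the first measure and the other $m$ to the second. As $\sum_ic_i=0$, the two measures have the same mass, and
\[
\int h\,d\sigma=\int F(x,x_1/\ell)\,dx,\qquad F(x,\theta):=\sum_ic_i\,h\big(x,ay_iz(x,\theta)\big).
\]
By symmetry, $F(x,\theta+1)=-F(x,\theta)$. Let $\nH{h}{\eta}\le1$. If $\eta\le N$, the Taylor polynomial of $h(x,\cdot)$ at $0$, of degree $\lceil\eta\rceil-1$, does not contribute to $F$. Hence $|F|\le Ca^\eta$. If $\eta>N$, then \eqref{eq:HG} gives
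\[
F(x,\theta)=a^Nz(x,\theta)^N\int_{\Delta_N}\partial_y^Nh\Big(x,az(x,\theta)\sum_i\lambda_iy_i\Big)d\lambda .
\]
Hence $\nH{F(\cdot,\theta)}{\eta-N}\le Ca^N$, and Lemma~\ref{lem:osc} bounds $\int h\,d\sigma$ by $Ca^N\ell^{\eta-N}$. In both cases,
\[
\|\sigma\|_{-\eta}\le C\ell^{\,\eta+(\alpha-1)\min(\eta,N)} .
\]
On the other hand, $\int h^\star d\sigma=a^\gamma\int z_\ell^N\sin(\pi x_1/\ell)\,dx$, so $\|\sigma\|_{-\gamma}\ge c\,\ell^{\alpha\gamma}$ by \eqref{eq:positive}. This realizes the second term of $\delta_N$ and completes the proof. \qed

\subsection{Three tangent sheets: proof of Proposition \ref{prop:fail}}

A sheet that oscillates quickly between three heights acts on very smooth test functions like three separate sheets. We use this to cancel one more moment than in the previous example.

Let $k=2m-3\ge3$. Since $\alpha-1>3\beta$, we can choose $\kappa\in(0,1)$ such that $b:=\beta+\kappa(\beta+2\alpha)$ satisfies $3b<\alpha-1$. Set
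\[
\ell':=\ell^{1+\kappa},\qquad a':=(\ell')^\alpha,\qquad\vartheta:=\ell^b,\qquad T:=a/\vartheta .
\]
Then $a'\le a$, $a/T\to0$ and $T\to0$. For $0<|z|\le1$, define
\begin{align*}
\Lambda_z(\varphi)&:=(az)^kT^3\,\varphi[azy_0,\dots,azy_k,T-a',T,T+a']\\
&\phantom{:}=\sum_{i=0}^kU_i(z)\varphi(azy_i)+\sum_{j=-1}^1V_j(z)\varphi(T+ja'),
\end{align*}
where
\[
U_i(z)=\frac{c_i}{\prod_{j=-1}^{1}(\vartheta zy_i-1-ja'/T)},\qquad
V_j(z)=\frac{\vartheta^{k-2}(a/a')^2\,z^k}{\prod_{j'\ne j}(j-j')\,\prod_{i=0}^k(1+ja'/T-\vartheta zy_i)} .
\]
These formulas extend smoothly to $z=0$, where $\Lambda_0=0$. We have $\Lambda_{-z}=-\Lambda_z$ and $\Lambda_z(1)=0$, and each $V_j$ is odd. Moreover $U_i=-c_i+O(\vartheta)$, and all the derivatives of $U_i$ are $O(\vartheta)$, with $\vartheta\le\ell^\beta$. The functions $V_j$ and their derivatives are $O((\ell')^\beta)$, because $\vartheta^{k-2}(a/a')^2\le\vartheta\ell^{-2\kappa\alpha}=(\ell')^\beta$.

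\paragraph{The measures.}
Take the $2m-2$ copies with heights $ay_iz_\ell$ and weights $|U_i(z_\ell)|$. Give the $m-1$ copies with $U_i>0$ to the first measure and the others to the second.

Next, choose smooth, even, $1$-periodic functions $\xi,\psi_{-1},\psi_0,\psi_1$ such that $\int_0^1\psi_j=1$ and $\xi=j$ on the support of $\psi_j$. Let $\zeta_1$ be a smooth cutoff, equal to $1$ on $B^d(0,1)$ and supported in $B^d(0,2)$. Give each measure one more copy, with height $\zeta_1(x)(T+a'\xi(x_1/\ell'))$. Its weight is $1+\omega$ for the first measure and $1$ for the second, where
\[
\omega(x):=\sum_jV_j(z_\ell(x))\,\psi_j(x_1/\ell').
\]
The bounds above show that all the heights are bounded in $\cH^\alpha$, and that all the weights are bounded in $\cH^\beta$ and bounded below. The functions $\omega$ and $\sum_iU_i(z_\ell)=-\sum_jV_j(z_\ell)$ are odd in $x_1$, so the two masses agree. By construction,
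\begin{equation}\label{eq:twoterms}
\int h\,d\sigma=\int\Lambda_{z_\ell(x)}\big(h(x,\cdot)\big)\,dx+\sum_j\int h(x,T+ja')\,V_j(z_\ell(x))\big(\psi_j(x_1/\ell')-1\big)\,dx .
\end{equation}

\paragraph{The two distances.}
Let $\eta\ge4m\alpha/\kappa$ and $\nH{h}{\eta}\le1$. The divided difference in $\Lambda_z$ has order $k+3=2m<\eta$. By \eqref{eq:HG} and Lemma~\ref{lem:osc}, the first term of \eqref{eq:twoterms} is at most
\[
Ca^kT^3\ell^{\eta-2m}=C\ell^{\,\eta+2m(\alpha-1)-3b}.
\]
In the second term, replace $h$ by its mollification at scale $\ell'':=\ell^{1+\kappa/2}$. By \eqref{eq:moll}, the error is $O((\ell'')^\eta)=O(\ell^{\eta+2m\alpha})$. The function $\psi_j-1$ has mean zero, so it has periodic primitives of every order. Integrating by parts $n$ times in $x_1$ bounds the mollified integral by $C_n(\ell'/\ell'')^n=C_n\ell^{n\kappa/2}$, for every $n$. Since $3b<\alpha-1$, we conclude that
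\[
\|\sigma\|_{-\eta}\le C\ell^{\,\eta+2m(\alpha-1)-3b}=o\big(\ell^{\,\eta+N(\alpha-1)}\big).
\]
For small $\ell$, the potential \eqref{eq:potential} vanishes at the heights $T+ja'$. As $\sum_iU_i(z)y_i^k=-1+O(\vartheta)$, inequality \eqref{eq:positive} gives $\|\sigma\|_{-\gamma}\ge c\,\ell^{\alpha\gamma}$. Finally, the assumption on $\gamma$ reads $\alpha\gamma\le\beta+\gamma$, so $\delta_N=\alpha\gamma/(\eta+N(\alpha-1))$. Therefore $\|\sigma\|_{-\eta}^{\delta_N}=o(\|\sigma\|_{-\gamma})$. \qed

\appendix

\section{Proof of the reduction to stacks (Proposition \ref{prop:stack})}\label{app:stack}

Let $\rho<K^{-1}$ be a small constant, to be fixed at the end. Take finitely many smooth nonnegative functions whose sum is $1$ on $B^p(0,K)$, each with compact support in a ball of radius $\rho$. Let $\chi$ be one of them, and move the origin to the center of its ball. Apply Definition~\ref{def:class} to $\mu$ and to $\mu^\star$ with $U=B^p(0,K^{-1})$. Keep only the sheets that meet $B^p(0,\rho)$, and call them $(S_i,\nu_i)$, $1\le i\le q$, with $q\le2K$. Pick $z_i\in S_i\cap B^p(0,\rho)$ and let $T_i:=\mathcal T_{z_i}(S_i)$.

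\paragraph{A common plane.}
Let $V$ be a uniformly distributed $d$-dimensional subspace, and let $\pi_V$ be the orthogonal projection onto it. The least singular value of $\pi_V|_{T_i}$ is almost surely positive, and its law does not depend on $T_i$. By a union bound, there is a $V$ for which these $q$ singular values all exceed a constant depending only on $p,d,K$. We use orthonormal coordinates in which $V=\R^d\times\{0\}$.

\paragraph{The graphs.}
Let $\Gamma_i:\R^d\to S_i$ be the parametrization of Definition~\ref{def:sheet}, translated so that $\Gamma_i(0)=z_i$, and let $f_i$ be the corresponding density. We have $|\Gamma_i(u)-z_i|\ge|u|$ and $\nH{\nabla\Gamma_i}{\alpha-1}\le C$. Put $F_i:=\pi_V\circ\Gamma_i$. The matrices $\nabla F_i(0)$ have uniformly bounded inverses, and the maps $\nabla F_i$ are uniformly H\"older continuous. The inverse function theorem therefore gives constants $\rho_0,\rho_1$, independent of $\rho$, with the following properties. The map $F_i$ is a diffeomorphism from $B^d(0,\rho_1)$ onto a set containing $B^d(F_i(0),3\rho_0)$, and on this last ball its inverse is bounded in $\cH^\alpha$.

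Take $\rho\le\min(\rho_0,\rho_1/2)$ and $\Omega:=B^d(0,\rho)$. On $B^d(0,2\rho_0)$, set
\[
g_i:=\pi_{V^\perp}\circ\Gamma_i\circ F_i^{-1},\qquad w_i:=\pm\big((\chi\circ\Gamma_i)f_i\big)\circ F_i^{-1}\cdot|\det\nabla F_i^{-1}| ,
\]
with the sign $+$ for the sheets of $\mu$ and $-$ for those of $\mu^\star$. The function $w_i$ has compact support in $\Omega$, and we extend it by zero. We extend $g_i$ to $\R^d$ after multiplying it by a cutoff equal to $1$ on $B^d(0,\rho_0)$. Since $S_i\cap B^p(0,\rho)\subset\Gamma_i(B^d(0,\rho_1))$, a change of variables shows that $\chi\cdot(\mu-\mu^\star)$ has the form required in Definition~\ref{def:stack}. We have $\nH{g_i}{\alpha}\le C$ independently of $\rho$, and $\nH{w_i}{\beta}\le C_\rho$ because $\alpha-1\ge\beta$.

\paragraph{The count.}
Suppose that \eqref{eq:count} fails at some $x\in\Omega$. Among the $2m+1$ or more indices involved, $m+1$ come from the same measure. For each such index $j$, the tangent plane to the graph of $g_j$ above $x$ is within $C\rho^{\min(1,\alpha-1)}$ of $T_j$. The corresponding planes $T_j$ are thus pairwise within
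\[
C\big(L^{-1}+\rho^{\min(1,\alpha-1)}\big),
\]
where $C$ depends neither on $\rho$ nor on $L$. Choose $\rho$ small and then $L$ large, so that this quantity is less than $K^{-1}$ and so that $L$ exceeds $2K$ and the norms above. This contradicts condition ii) of Definition~\ref{def:class}. \qed

\section{Proofs of the lemmas on slices and on the maximal function}

\subsection{Proof of Lemma \ref{lem:tree}}\label{app:tree}

Let $Z:=\{g_1(x),\dots,g_q(x)\}$. List as $r_1<\dots<r_s=\ell$ the number $\ell$ together with the distances between distinct points of $Z$ that are less than $\ell$. Then $s\le q^2$. Let $\mathcal P_l$ be the partition of $Z$ into the connected components of the graph that joins points at distance less than $r_l$. These partitions are nested, and $\mathcal P_1$ consists of singletons. A block of $\mathcal P_l$ has diameter at most $qr_l$ and lies at distance at least $r_l$ from the rest of $Z$. For $l<s$, the blocks of $\mathcal P_{l+1}$ also have diameter at most $qr_l$, since a distance less than $r_{l+1}$ is at most $r_l$.

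Define $f_l:Z\to\R$ as follows. On each block of $\mathcal P_l$, it is the Taylor polynomial of $f$, of degree $\lceil\gamma\rceil-1$, at some point of this block. Set $f_{s+1}:=0$. On $Z$ we have
\[
f=f_1=\sum_{l=1}^s(f_l-f_{l+1}).
\]
On a block $I\in\mathcal P_l$, the function $f_l-f_{l+1}$ is the restriction of a polynomial $P$ that satisfies
\[
|\partial^kP|\le Cr_l^{\gamma-|k|}\qquad\text{for all }k,\text{ within distance }r_l\text{ of }I .
\]
For $l<s$, this holds because $P$ is the difference of two Taylor polynomials of $f$ based at points within distance $qr_l$ of every point of $I$. For $l=s$, it follows from the assumed bounds on $\partial^kf$.

Multiply $P$ by a smooth cutoff that equals $1$ on $I$, is supported within distance $r_l/2$ of $I$, and has derivatives of order $j\le q$ bounded by $Cr_l^{-j}$. The definition of $A_x$ gives
\[
\Big|\int_I(f_l-f_{l+1})\,d\sigma_x\Big|\le Cr_l^\gamma A_x(r_l).
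\]
There are at most $q^3$ pairs $(l,I)$, and summing over them proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:max}}\label{app:max}

Write $\varepsilon:=\|\sigma\|_{-\eta}$ and let $\lambda>0$. The set $\{E>\lambda\}$ is open, because the test functions have compact support in open cylinders. Let $X$ be a compact subset of it. Each point of $X$ is the center of a ball $B^d(x,\ell)$ for which an admissible test function satisfies $\int h\,d\sigma>\lambda\ell^d$. By compactness and the Vitali covering lemma, we can select finitely many disjoint such balls $B^d(x_j,\ell_j)$ whose triples cover $X$.

The corresponding functions $h_j$ have disjoint supports. Any two points lie in at most two of these supports, so $\nH{\sum_jh_j}{\eta}\le2$. Hence $\lambda\sum_j\ell_j^d\le2\varepsilon$. It follows that $\{E>\lambda\}$ has Lebesgue measure at most $C\varepsilon/\lambda$. As in Kolmogorov's inequality, we deduce that
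\[
\int_\Omega E^\delta\,dx\le C\int_0^\infty\lambda^{\delta-1}\min(1,\varepsilon/\lambda)\,d\lambda\le C_\delta\,\varepsilon^\delta .
\]
This proves the lemma. \qed

\subsection{Measures with few atoms}

The next lemma is a dual form of the interpolation theorem of \citet{kergin}. We include its short proof.

\begin{lemma}\label{lem:atoms}
Let $\nu$ be a signed measure supported on at most $s$ points of a ball $B(0,R)\subset\R^{p-d}$. For every smooth function $\varphi$,
\[
\Big|\int\varphi\,d\nu\Big|\le C_{s,R}\,\max_{|k|<s}\ \sup_{B(0,R)}|\partial^k\varphi|\cdot\max_{|k|<s}\Big|\int Y^k\,d\nu(Y)\Big| .
\]
\end{lemma}

\begin{proof}
The case $s=1$ is clear. For $s>1$, let $Y^\circ$ be one of the points, and write
\[
\varphi(Y)=\varphi(Y^\circ)+\sum_l(Y-Y^\circ)_l\,\varphi_l(Y),\qquad\varphi_l(Y):=\int_0^1\partial_l\varphi\big(Y^\circ+\theta(Y-Y^\circ)\big)\,d\theta .
\]
The measure $(Y-Y^\circ)_l\,\nu$ is supported on at most $s-1$ points. Its moments of order less than $s-1$ are bounded by $(1+R)\max_{|k|<s}|\int Y^kd\nu|$. Apply the induction hypothesis to this measure and to $\varphi_l$.
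\end{proof}

\section{Proofs of the interpolation inequalities}

\subsection{Proof of Proposition \ref{prop:key}}\label{app:key}

\paragraph{Step 1: rescaling.}
We may assume that $E(x)<\infty$. Set
\[
t:=r/\ell,\qquad\tau:=\ell^{\alpha-1}\le\ell^\beta,\qquad E_\ell:=\ell^{-\eta}E(x).
\]
Up to a constant, the right-hand sides of \eqref{eq:key1} and \eqref{eq:key2} are
\[
\ell^\beta+\tau/t+t^{-D}E_\ell\qquad\text{and}\qquad t^{-N}(\ell^\beta+E_\ell).
\]
Let $c_\star\in(0,1)$ be a small constant. Since $A_x(r)\le A_x(c_\star r)$, it suffices to treat the case $t\le c_\star$. Both right-hand sides are at least $\tau/t$, and $A_x\le C$, so there is nothing to prove if $\tau>c_\star t$. We therefore assume that
\[
t\le c_\star,\qquad\tau\le c_\star t .
\]
The constants introduced in the rest of the proof do not depend on $c_\star$, which is taken small in terms of them.

Let $B:=B^d(0,1)$, and write $\|P\|:=\sup_B|P|$ for a polynomial $P$. Define
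\[
G_i(u):=g_i(x+\ell u)/\ell,\qquad W_i(u):=w_i(x+\ell u).
\]
Let $P_i$ and $R_i$ be the Taylor polynomials of $G_i$ and $W_i$ at $0$, of degrees $\lceil\alpha\rceil-1$ and $\lceil\beta\rceil-1$. Then $\nH{\nabla G_i}{\alpha-1}$, $\|\nabla P_i\|$ and $\|R_i\|$ are bounded by $C$, and
\begin{equation}\label{eq:taylor}
|G_i-P_i|\le C\tau,\qquad|W_i-R_i|\le C\ell^\beta\qquad\text{on }B .
\end{equation}
Let $H$ have compact support in $B\times\R^{p-d}$, and define $h$ by $h(x+\ell u,\ell y)=\ell^\eta H(u,y)$. Then $\nH{h}{\eta}\le\nH{H}{\eta}$, so the definition of $E(x)$ gives
\begin{equation}\label{eq:test}
\Big|\sum_{i=1}^q\int_BW_i(u)\,H(u,G_i(u))\,du\Big|\le E_\ell\,\nH{H}{\eta} .
\end{equation}

\paragraph{Step 2: clusters.}
Put $\rho_{ij}:=\|P_i-P_j\|$. Call \emph{clusters} the connected components of the graph on $\{1,\dots,q\}$ that joins $i$ and $j$ when $\rho_{ij}\le t$. Fix a cluster $I$ and an index $o\in I$, and write $\rho_j:=\rho_{oj}$. For $i\in I$ and $j\notin I$ we have $\rho_{ij}>t$, and the triangle inequality gives
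\begin{equation}\label{eq:rho}
\rho_i\le qt,\qquad\rho_j>t,\qquad\frac{\rho_j}{q+1}\le\rho_{ij}\le(q+1)\rho_j .
\end{equation}
For $u\in B$ and multi-indices $k$ with $|k|<|I|$, define
\[
Y_i(u):=\frac{P_i(u)-P_o(u)}t,\qquad\nu_u:=\sum_{i\in I}R_i(u)\,\delta_{Y_i(u)},\qquad M_k(u):=\int Y^k\,d\nu_u(Y).
\]
The atoms of $\nu_u$ have norm at most $q$, and each $M_k$ is a polynomial. If $\varphi$ is admissible in the definition of $A_x(r)$, then by Lemma~\ref{lem:atoms},
\begin{equation}\label{eq:reduce}
\Big|\sum_{i\in I}w_i(x)\varphi(g_i(x))\Big|=\Big|\int\varphi\big(g_o(x)+rY\big)\,d\nu_0(Y)\Big|\le C\max_{|k|<|I|}\|M_k\| .
\end{equation}
There are at most $q$ clusters, so it suffices to bound the norms $\|M_k\|$.

\paragraph{Step 3: a ball over which the polynomial sheets are separated.}
For $\rho_{ij}>0$, consider the polynomial
\[
(u,v)\longmapsto\langle v,P_i(u)-P_j(u)\rangle/\rho_{ij}\qquad\text{on }\R^d\times\R^{p-d}.
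\]
It belongs to a fixed compact set of nonzero polynomials, and its modulus is at most $1$ when $u\in B$ and $|v|\le1$. The product of all these polynomials also belongs to a fixed compact set of nonzero polynomials. The modulus of this product is therefore at least $c$ at some point $(u^\star,v)$ with $|u^\star|\le1/2$ and $|v|\le1$. The same then holds for each factor. Since the factors are $C$-Lipschitz in $u\in B$, there are a constant $c_1$ and a ball $B^\star\subset B$ of constant radius such that
\begin{equation}\label{eq:good}
|\langle v,P_i(u)-P_j(u)\rangle|\ge c_1\rho_{ij}\qquad\text{for all }u\in B^\star\text{ and all }i,j .
\end{equation}

We have $\nabla P_j(0)=\nabla g_j(x)$, hence $|\nabla g_j(x)-\nabla g_o(x)|\le C\rho_j$. By \eqref{eq:count}, there is a constant $c_0\le1$ such that the set
\[
J:=\{j:\rho_j<c_0\}
\]
has at most $2m$ elements. For small $c_\star$ it contains $I$.

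Let $\phi$ be a translate of a fixed nonzero smooth bump function, with $0\le\phi\le1$ and compact support in $B^\star$. Let $\chi:\R^{p-d}\to[0,1]$ be smooth, equal to $1$ on $B(0,c_0c_1/4)$ and supported in $B(0,c_0c_1/2)$. Set
\[
\Phi(u,y):=\phi(u)\,\chi(y-P_o(u)).
\]
On $B^\star$ we have $|G_i-P_o|\le qt+C\tau$ for $i\in I$, and $|G_j-P_o|\ge c_0c_1-C\tau$ for $j\notin J$. Hence, for small $c_\star$,
\begin{equation}\label{eq:cut}
\Phi(u,G_i(u))=\phi(u)\quad(i\in I),\qquad\Phi(u,G_j(u))=0\quad(j\notin J).
\end{equation}

\paragraph{Step 4: weighted moments.}
Relabel the indices so that $J\setminus I=\{1,\dots,b\}$ with $\rho_1\le\dots\le\rho_b$, where $b=0$ is allowed. Let $e_1,\dots,e_b$ be integers in $[1,4^{m}]$, to be chosen in Step 6. Define
\[
\Psi_u(Y):=\prod_{j=1}^b\Big(\frac{\langle v,tY+P_o(u)-P_j(u)\rangle}{\rho_j}\Big)^{e_j},\qquad\widetilde M_k(u):=\int Y^k\,\Psi_u(Y)\,d\nu_u(Y).
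\]
Each $\widetilde M_k$ is a polynomial in $u$. For $u\in B$, the polynomial $\Psi_u$ has bounded coefficients, because $t<\rho_j$. For $u\in B^\star$, inequalities \eqref{eq:rho} and \eqref{eq:good} give $|\Psi_u(Y_i(u))|\ge c$ for all $i\in I$.

Let $\Theta$ be a fixed smooth function on $\R$ such that $\Theta(s)=1/s$ for $|s|\ge c$. For $u\in B^\star$,
\[
M_k(u)=\int Y^k\,\Theta(\Psi_u(Y))\ \Psi_u(Y)\,d\nu_u(Y).
\]
Lemma~\ref{lem:atoms}, applied to the measure $\Psi_u\nu_u$, bounds the modulus of this integral by $C\max_{|k'|<|I|}\|\widetilde M_{k'}\|$. As $M_k$ is a polynomial and $B^\star$ has constant radius, the bound extends from $B^\star$ to $B$:
\begin{equation}\label{eq:unweight}
\max_{|k|<|I|}\|M_k\|\le C\max_{|k|<|I|}\|\widetilde M_k\| .
\end{equation}

\paragraph{Step 5: the test function.}
Fix $k$ with $|k|<|I|$ and $\widetilde M_k\ne0$. Take either $Q_j=P_j$ for all $j$, or $Q_j=G_j$ for all $j$. The second choice is allowed only when $\eta\le\alpha$. Set
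\[
H(u,y):=\Phi(u,y)\,\frac{\widetilde M_k(u)}{\|\widetilde M_k\|}\,\Big(\frac{y-P_o(u)}t\Big)^k\,\prod_{j=1}^b\Big(\frac{\langle v,y-Q_j(u)\rangle}{\rho_j}\Big)^{e_j},
\]
and
\[
n_j:=|I|-1+\sum_{1\le j'<j}e_{j'}\qquad(1\le j\le b+1).
\]
The support of $\Phi$ lies in $B\times B(P_o(0),C)$. On this set, for $j\in J$, the maps $y-P_j(u)$ are bounded in every H\"older norm, and the maps $y-G_j(u)$ are bounded in $\cH^\alpha$. The functions $\Phi$ and $\widetilde M_k/\|\widetilde M_k\|$ are also bounded in every H\"older norm. Since $\rho_j>t$, we obtain
\[
\nH{H}{\eta}\le Ct^{-n_{b+1}} .
\]

We insert $H$ in \eqref{eq:test}. By \eqref{eq:cut}, the indices outside $J$ do not contribute. For $i\in I$ and $y=G_i(u)$, the cutoff $\Phi$ equals $\phi(u)$, and the other factors of $H$ are bounded, by \eqref{eq:taylor} and \eqref{eq:rho}. Replacing $G_i$ by $P_i$ and $Q_j$ by $P_j$ changes each of these factors by $O(\tau/t)$. Replacing $W_i$ by $R_i$ costs $O(\ell^\beta)$. The total contribution of $I$ is therefore
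\[
\|\widetilde M_k\|^{-1}\int\phi\,\widetilde M_k^2\,du+O(\ell^\beta+\tau/t).
\]
By equivalence of norms, $\int\phi\,\widetilde M_k^2\,du\ge c\|\widetilde M_k\|^2$. Hence
\begin{equation}\label{eq:master}
\|\widetilde M_k\|\le C\Big(\ell^\beta+\frac\tau t+t^{-n_{b+1}}E_\ell+\sum_{j=1}^b\mathcal E_j\Big),\qquad\mathcal E_j:=\int_B|W_j(u)|\,|H(u,G_j(u))|\,du .
\end{equation}

Suppose now that we have chosen the polynomials $Q_j=P_j$, and let $y=G_j(u)$ with $1\le j\le b$ and $u\in B$. Then $|y-P_j(u)|\le C\tau$ and $|y-P_o(u)|\le C\rho_j$. For $1\le j'\le b$ we also have $|y-P_{j'}(u)|\le C\max(\rho_j,\rho_{j'})$. The factors of $H$ with $j'>j$ are thus bounded, and
\begin{equation}\label{eq:leak}
\begin{aligned}
|H(u,G_j(u))|&\le C\,\Phi(u,G_j(u))\Big(\frac{\rho_j}t\Big)^{|I|-1}\Big(\frac\tau{\rho_j}\Big)^{e_j}\prod_{1\le j'<j}\Big(\frac{\rho_j}{\rho_{j'}}\Big)^{e_{j'}}\\
&\le C\,\Phi(u,G_j(u))\Big(\frac{\rho_j}t\Big)^{n_j}\Big(\frac\tau{\rho_j}\Big)^{e_j}.
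\end{aligned}
\end{equation}

\paragraph{Step 6: choice of the factors.}
By \eqref{eq:reduce} and \eqref{eq:unweight}, it remains to bound the right-hand side of \eqref{eq:master} in each case of the proposition.

\medskip\noindent\emph{(a) Inequality \eqref{eq:key1} with $D=N$, when $\eta\le\alpha$.}
Take $Q_j=G_j$ and $e_j=1$. Then $\mathcal E_j=0$ for all $j$, and $n_{b+1}=|J|-1\le N$.

\medskip\noindent\emph{(b) Inequality \eqref{eq:key2}.}
Take $Q_j=P_j$ and $e_j=1$. Then $n_{b+1}\le N$, and $n_j\le N-1$ for $j\le b$. Since $t<\rho_j\le1$, inequality \eqref{eq:leak} gives $\mathcal E_j\le C\tau t^{-N}\le C\ell^\beta t^{-N}$.

\medskip\noindent\emph{(c) Inequality \eqref{eq:key1} with $D=4^{m-1}$.}
Take $Q_j=P_j$ and, recursively, $e_j=\max(1,n_j)$. Then \eqref{eq:leak} gives $\mathcal E_j\le C(\tau/t)^{e_j}\le C\tau/t$. We have $n_1=|I|-1\le2^{|I|-2}$ and $n_{j+1}=\max(1,2n_j)$. By induction $n_j\le2^{|I|+j-3}$, and so $n_{b+1}\le2^{|J|-2}\le4^{m-1}$.

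\medskip\noindent\emph{(d) Inequality \eqref{eq:key1} with $D=N$, when $m\le2$.}
Take $Q_j=P_j$ and $e_j=1$, so that $n_{b+1}\le N$. If $n_j\le1$, then \eqref{eq:leak} gives $\mathcal E_j\le C\tau/t$. The only other possibility is $N=3$, $|J|=4$, $j=b$ and $n_b=2$. We distinguish two cases.

Suppose first that $\rho_i\ge\rho_b/2$ for some $i\in J\setminus\{b\}$. If $i\in I$, then $\rho_b/t\le2q$. If $i\notin I$, then the factor $\rho_b/\rho_i$ in the first line of \eqref{eq:leak} is at most $2$. Either way, $\mathcal E_b\le C\tau/t$.

Suppose now that $\rho_i<\rho_b/2$ for the three indices $i\in J\setminus\{b\}$, so that $\rho_{ib}\ge\rho_b/2$. We show that the sheet $b$, being isolated, has little mass. Consider
\[
H'(u,y):=\Phi(u,y)\prod_{i\in J\setminus\{b\}}\frac{\langle v,y-P_i(u)\rangle}{\rho_b},\qquad\text{for which}\qquad\nH{H'}{\eta}\le C\rho_b^{-3}.
\]
For $i\in J\setminus\{b\}$, one factor of $H'(u,G_i(u))$ is $O(\tau/\rho_b)$ and the others are bounded. At $y=G_b(u)$ with $u\in B^\star$, each of the three fractions has modulus at least $c_1/2-C\tau/\rho_b\ge c_1/4$, by \eqref{eq:good}. Each of them therefore keeps a constant sign on $B^\star$. The weight $W_b$ does not change sign either. Applying \eqref{eq:test} to $H'$, we obtain
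\[
\int_B|W_b(u)|\,\Phi(u,G_b(u))\,du\le C\big(\rho_b^{-3}E_\ell+\tau/\rho_b\big).
\]
Combining this with \eqref{eq:leak} and $\tau\le t<\rho_b$ gives
\[
\mathcal E_b\le C\,\frac{\rho_b\tau}{t^2}\Big(\frac{E_\ell}{\rho_b^{3}}+\frac\tau{\rho_b}\Big)\le C\Big(t^{-3}E_\ell+\frac\tau t\Big),
\]
as required. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $D=N$ if \eqref{eq:range} holds, and $D=4^{m-1}$ otherwise. Write $\delta:=\delta_D\in(0,1)$. By Proposition~\ref{prop:stack}, it suffices to prove that $\|\sigma\|_{-\gamma}\le C\varepsilon^\delta$ for an $L$-stack $\sigma$, where $\varepsilon:=\|\sigma\|_{-\eta}$. This also gives the last assertion of the theorem in the range \eqref{eq:range}, because $\delta_{4^{m-1}}\le\delta_N$ and the distances are bounded.

If $\eta\le D$, the claim is \eqref{eq:rough}. If $\varepsilon=0$ then $\sigma=0$, and if $\varepsilon\ge1$ the claim holds because $\sigma$ has bounded total variation. We thus assume that $\eta>D$ and $0<\varepsilon<1$. By Proposition~\ref{prop:key}, either \eqref{eq:key1} holds with our value of $D$, or $\gamma\ge N$. Set $\ell_0:=\varepsilon^{1/(\beta+\eta)}$. We claim that
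\begin{equation}\label{eq:pointwise}
r^\gamma A_x(r)\le C\big(\varepsilon+E(x)\big)^\delta\qquad\text{for all }x\in\Omega\text{ and }0<r\le\ell_0 .
\end{equation}

\paragraph{The case $\gamma\ge N$.}
Here $\delta=\frac{\beta+\gamma}{\beta+\eta}$ by \eqref{eq:large}. If $\varepsilon+E(x)>1$, then \eqref{eq:pointwise} follows from $A_x\le C$. Otherwise, apply \eqref{eq:key2} with $\ell:=(\varepsilon+E(x))^{1/(\beta+\eta)}\in[r,1]$. Since $r^\gamma(\ell/r)^N\le\ell^\gamma$ and $\ell^{-\eta}E(x)\le\ell^\beta$, we get $r^\gamma A_x(r)\le C\ell^{\beta+\gamma}$. This is \eqref{eq:pointwise}.

\paragraph{The case where \eqref{eq:key1} holds.}
Let $C_0$ be the constant in \eqref{eq:key1}, enlarged so that $A_x\le C_0$, and put $a:=A_x(r)/(3C_0)\le1$. If $a\le r^\beta$, then $ar^\gamma\le\ell_0^{\beta+\gamma}\le\varepsilon^\delta$. Otherwise, set
\[
\ell:=\min\big(a^{1/\beta},(ar)^{1/\alpha}\big),\qquad t:=r/\ell .
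\]
Since $a>r^\beta$ and $\alpha\ge\beta+1$, we have $r\le\ell\le1$. Inequality \eqref{eq:key1} gives $3a\le2a+t^{-D}\ell^{-\eta}E(x)$, that is, $E(x)\ge a\,t^D\ell^\eta$. It therefore suffices to check that
\begin{equation}\label{eq:check}
a\,t^\gamma\ell^\gamma\le\big(a\,t^D\ell^\eta\big)^\delta .
\end{equation}
There are two possibilities, according to which term defines $\ell$.
\begin{itemize}
\item If $a=\ell^\beta$, then \eqref{eq:check} follows from $\delta\le\frac{\beta+\gamma}{\beta+\eta}$ and $\delta\le\frac{\alpha\gamma}{\eta+(\alpha-1)D}\le\frac\gamma D$.
\item If $a=\ell^{\alpha-1}/t$, then $\ell^{\alpha-1}\le t\le1$, and \eqref{eq:check} reads
\[
t^{\gamma-1}\ell^{\alpha-1+\gamma}\le\big(t^{D-1}\ell^{\alpha-1+\eta}\big)^\delta .
\]
For fixed $\ell$, the ratio of the two sides is monotone in $t$, so only the two endpoints need checking. At $t=1$, the inequality follows from $\delta\le\frac{\beta+\gamma}{\beta+\eta}\le\frac{\alpha-1+\gamma}{\alpha-1+\eta}$. At $t=\ell^{\alpha-1}$, it follows from $\delta\le\frac{\alpha\gamma}{\eta+(\alpha-1)D}$.
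\end{itemize}
This proves \eqref{eq:pointwise}.

\paragraph{Conclusion.}
Let $\nH{h}{\gamma}\le1$. By \eqref{eq:moll}, each function $(h-h_{\ell_0})(x,\cdot)/C$ satisfies the assumptions of Lemma~\ref{lem:tree} with $\ell=\ell_0$. Using \eqref{eq:split}, then Lemma~\ref{lem:tree} with \eqref{eq:pointwise}, and finally Lemma~\ref{lem:max}, we obtain
\begin{align*}
\int h\,d\sigma&\le C\ell_0^{\gamma-\eta}\varepsilon+\int_\Omega\Big|\int(h-h_{\ell_0})(x,y)\,d\sigma_x(y)\Big|\,dx\\
&\le C\varepsilon^{\frac{\beta+\gamma}{\beta+\eta}}+C\int_\Omega\big(\varepsilon+E(x)\big)^\delta dx\ \le\ C\varepsilon^\delta .
\end{align*}
Taking the supremum over $h$ completes the proof. \qed

\end{document}
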